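# Approximating Personalized Models by Exchanging Collaboration Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

When many clients hold small samples from different distributions, one model per group of clients is a natural compromise between a single global model and one model per client. Ding & Wang (2022) showed that the risk bound of such a group model is close to that of each good client's personalized model. Their proof solves an auxiliary nonconvex program and then estimates the two terms of the risk bound separately. In this paper, we give a proof in three displayed formulas that needs neither step. When two clients exchange their optimal weights, the sample-size terms cancel and only a linear expression remains. The proof covers the full theorem and replaces a hidden factor, which grew with the number of clients and the VC dimension, by four times the range of the loss.

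## 1 Introduction

A client with little data can learn a better model by borrowing examples from clients with similar distributions. The best way to borrow differs from client to client, so serving $N$ clients may require training $N$ models. Ding & Wang (2022) reduced this number to $K$. They assign each client the vector of sample weights that minimizes its generalization bound, group clients whose vectors are similar, and train one model per group with the average vector.

Their main guarantee (Theorem 3 of their paper) assumes no cluster structure. It says that sharing a model raises the bound of each good client by at most
$$O\left(\eta(1-\tau)\sqrt{\frac{N}{N-1}}\right),$$
where good clients of the same group are joined by paths of at most $\eta$ edges, each of similarity at least $\tau$. The original proof maximizes the Euclidean distance between two vectors under an inner-product constraint, using Karush–Kuhn–Tucker (KKT) conditions and a monotonicity argument. It then converts between norms and estimates the change in a square-root term.

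We observe that the square-root term is the same function for all clients, so it cancels when two clients are compared. What remains is controlled by the $\ell_1$ distance, which is related to the inner product by the inequality $\min(a,b)\geqslant ab$ on $[0,1]$. This gives the explicit bound $4\mu\eta(1-\tau)$ for losses in $[0,\mu]$. The whole proof is Appendix A, and it uses no result of the original paper. The other appendices contain supplements that it does not need.

## 2 Related Work

Generalization bounds for weighted empirical risk minimization over several sources were given by Ben-David et al. (2010) and Konstantinov & Lampert (2019). Anava & Levy (2016) minimized an objective of the same form to weight nearest neighbors, and Fermanian et al. (2026) estimated collaboration weights from data. For models shared within groups, Bao et al. (2023) chose coalitions by minimizing a sum of error bounds, and Guo et al. (2026) bounded the average error when a few models serve many clients. These works analyze other procedures. The closest work is Ding & Wang (2022), whose proof is the only earlier one we know for the theorem considered here. We keep their setting and their use of the triangle inequality along a path.

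Our two other ingredients are classical. Comparing two minimizers through the difference of their objectives is standard in perturbation analysis (Bonnans & Shapiro, 2000) and in the study of algorithmic stability (Bousquet & Elisseeff, 2002). Our $\ell_1$ estimate is the coupling inequality for two independent draws (see Levin & Peres, 2017). Our contribution is to show that these two facts, both proved below, replace the optimization and the norm estimates of the original argument.

## 3 Preliminaries

Client $C_i$, $1\leqslant i\leqslant N$, holds $m_i$ examples from a distribution $\mathcal D_i$. All $M=\sum_i m_i$ examples are independent. The class $\mathcal H$ of binary classifiers has VC dimension $d$, and the loss takes values in $[0,\mu]$ for a constant $\mu$. Write $\mathcal L_{\mathcal D_i}$ for the expected risk of $C_i$, $h_i^\star$ for its minimizer, and $\hat{\mathcal L}_i$ for the empirical risk. The divergences
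$$\Xi_{iq}=\sup_{h\in\mathcal H}\left|\mathcal L_{\mathcal D_i}(h)-\mathcal L_{\mathcal D_q}(h)\right|$$
form a vector $\boldsymbol\Xi_i\in[0,\mu]^N$.

For $\boldsymbol\alpha$ in the probability simplex $\Delta^N$, let $\hat h_{\boldsymbol\alpha}$ minimize $\hat{\mathcal L}_{\boldsymbol\alpha}=\sum_q\alpha_q\hat{\mathcal L}_q$. Fix $\delta\in(0,1)$, put $\lambda=\mu\sqrt{8(d\log(2M)+\log(8/\delta))}$, and define
$$F_i(\boldsymbol\alpha)=2\langle\boldsymbol\Xi_i,\boldsymbol\alpha\rangle+R(\boldsymbol\alpha),\qquad R(\boldsymbol\alpha)=2\lambda\sqrt{\sum_{q=1}^N\frac{\alpha_q^2}{m_q}}.\tag{1}$$
Since $R$ is a norm, $F_i$ is convex. Ding & Wang evaluate a model on $C_i$ by
$$\mathrm{upp}_i(\hat h_{\boldsymbol\alpha})=\mathcal L_{\mathcal D_i}(h_i^\star)+F_i(\boldsymbol\alpha).\tag{2}$$
For fixed $i$ and $\boldsymbol\alpha$, this bounds the risk of $\hat h_{\boldsymbol\alpha}$ with probability at least $1-\delta$ (Appendix D). Their theorem compares values of $\mathrm{upp}_i$, so it is a deterministic statement.

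The *collaboration vector* $\boldsymbol\alpha_i^\star$ is the minimizer of $F_i$ on $\Delta^N$, and $\hat h_{\boldsymbol\alpha_i^\star}$ is the *personalized model* of $C_i$. For a nonempty set $T$ of clients, write $\bar{\boldsymbol\alpha}_T=\frac1{|T|}\sum_{C_j\in T}\boldsymbol\alpha_j^\star$.

## 4 Our Work

We first bound what a client loses by adopting the average vector of a set of clients.

**Lemma 1.** *For every client $C_i$ and every nonempty set $T$ of clients,*
$$\mathrm{upp}_i(\hat h_{\bar{\boldsymbol\alpha}_T})-\mathrm{upp}_i(\hat h_{\boldsymbol\alpha_i^\star})\leqslant2\mu\max_{C_j\in T}\|\boldsymbol\alpha_j^\star-\boldsymbol\alpha_i^\star\|_1.$$

Appendix A contains the proof. The idea is to let $C_i$ and $C_j$ exchange their vectors. Neither gains, so the increase for $C_i$ is at most their combined increase, in which $R$ cancels. It remains to bound the $\ell_1$ diameter of a group.

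### 4.1 Groups from Modularity Maximization

Let $\mathbf A$ be the matrix with rows $\boldsymbol\alpha_i^\star$. Ding & Wang measure similarity by $\mathbf D_{in}^{-1/2}\mathbf A\mathbf A^T\mathbf D_{in}^{-1/2}$, where the diagonal matrix $\mathbf D_{in}$ holds the in-degrees $\sum_q\alpha_{iq}^\star$. These all equal $1$, so the edge between $C_i$ and $C_j$ has weight
$$w_{ij}=\langle\boldsymbol\alpha_i^\star,\boldsymbol\alpha_j^\star\rangle.$$

Their algorithm ACLMM finds a partition $\{G_1,\ldots,G_K\}$ by rounding a semidefinite relaxation of modularity maximization. An edge is *strong* if its weight is at least $1/N$. Within each group, the clients in the largest component formed by strong edges are *good*, and the others go into the set $\mathcal B$ of *bad* clients. Group $G_k$ receives the model trained with $\boldsymbol\alpha_{G_k}=\bar{\boldsymbol\alpha}_{G_k\setminus\mathcal B}$.

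Let $\tau$ be the least weight of a strong edge inside a group, with $\tau=1$ if there is none. Let $\eta$ be the largest diameter, counted in edges, of the components of good clients.

**Theorem 1 (main theorem).** *For any partition $\{G_1,\ldots,G_K\}$, including the one returned by ACLMM, every $C_i\in G_k\setminus\mathcal B$ satisfies*
$$\mathrm{upp}_i(\hat h_{\boldsymbol\alpha_{G_k}})-\mathrm{upp}_i(\hat h_{\boldsymbol\alpha_i^\star})\leqslant4\mu\,\eta(1-\tau).$$

The proof is in Appendix A. Since $\sqrt{N/(N-1)}>1$, Theorem 1 contains Theorem 3 of Ding & Wang (2022), with the same models and the same exceptional set. It also improves the constant. Their $O(\cdot)$ absorbs a factor of order $\mu\sqrt N+\lambda$, whereas $4\mu$ does not depend on $N$, $d$, $M$ or $\delta$.

Avoiding their auxiliary program also removes a small error. Their Lemma 5 asserts that $\langle\boldsymbol\alpha,\boldsymbol\beta\rangle\geqslant\tau\geqslant1/N$ implies $\|\boldsymbol\alpha-\boldsymbol\beta\|_2^2\leqslant(1-\tau)^2N/(N-1)$. For $\boldsymbol\alpha=(1,0,0)$, $\boldsymbol\beta=(\frac12,\frac12,0)$ and $\tau=\frac12$, the left side is $\frac12$ and the right side is $\frac38$. Theorem 1 shows that their conclusion is unaffected.

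A short additional argument, given in Appendix B, shows that the error does not accumulate along long paths.

**Proposition 1.** *Theorem 1 holds with $\eta$ replaced by $\min(\eta,2)$.*

### 4.2 Groups from Clustering

Lemma 1 also applies to ACLC, the variant that Ding & Wang designed for vectors with a cluster structure. As in their analysis, distances are in $\ell_1$. Let $\mathrm{OPT}$ be the least total distance from the vectors $\boldsymbol\alpha_i^\star$ to their group centers, over partitions into $K$ groups. We call the centers attaining it *optimal*. They assume $(1+\gamma,\epsilon)$-approximation stability (Balcan et al., 2009): every partition of cost at most $(1+\gamma)\mathrm{OPT}$ differs from the optimal one on at most $\epsilon N$ clients.

Given $t>2$, put $d^\star=\gamma\,\mathrm{OPT}/(\epsilon tN)$. ACLC computes a constant-factor underestimate $\hat d^\star\leqslant d^\star$ and links clients at distance less than $2\hat d^\star$. It forms $P_1,\ldots,P_{K-1}$ by repeatedly removing a vertex of largest degree together with its neighbors. The remaining clients form $P_K$.

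A client is now *good* if its nearest optimal center is at distance less than $\hat d^\star$ and every other one is more than $t\hat d^\star/2$ farther away. Group $P_k$ is trained with the average vector $\boldsymbol\alpha_{P_k}$ of its good clients.

**Proposition 2.** *Let $C_i\in P_k$ be good. If $k=K$, assume that the good clients of $P_K$ have the same nearest optimal center. Then*
$$\mathrm{upp}_i(\hat h_{\boldsymbol\alpha_{P_k}})-\mathrm{upp}_i(\hat h_{\boldsymbol\alpha_i^\star})\leqslant8\mu\,\frac{\gamma\,\mathrm{OPT}}{\epsilon tN}.$$

This is the rate in Theorem 4 of Ding & Wang (2022). It needs no stability assumption, but the condition on $P_K$ is absent from their statement. Appendix C gives the proof and shows that, with good clients defined as above, the bound can fail without that condition even under stability.

## 5 Conclusion

We gave a short proof that a group model approximates the personalized models of its good clients. The argument uses only the optimality of the collaboration vectors, the boundedness of the divergences and the convexity of a term common to all clients. Theorem 1 therefore holds, with the same constant, when $R$ is replaced by any other common convex complexity term.

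## A Proof of Theorem 1 and Lemma 1

*Proof of Lemma 1.* Since $\boldsymbol\alpha_j^\star$ minimizes $F_j$, we have $F_j(\boldsymbol\alpha_i^\star)-F_j(\boldsymbol\alpha_j^\star)\geqslant0$. Adding this quantity cancels $R$:
$$\begin{aligned}
F_i(\boldsymbol\alpha_j^\star)-F_i(\boldsymbol\alpha_i^\star)
&\leqslant F_i(\boldsymbol\alpha_j^\star)-F_i(\boldsymbol\alpha_i^\star)+F_j(\boldsymbol\alpha_i^\star)-F_j(\boldsymbol\alpha_j^\star)\\
&=2\langle\boldsymbol\Xi_i-\boldsymbol\Xi_j,\ \boldsymbol\alpha_j^\star-\boldsymbol\alpha_i^\star\rangle
\leqslant2\mu\|\boldsymbol\alpha_j^\star-\boldsymbol\alpha_i^\star\|_1.
\end{aligned}$$
The last step uses $\boldsymbol\Xi_i,\boldsymbol\Xi_j\in[0,\mu]^N$. By convexity, $F_i(\bar{\boldsymbol\alpha}_T)\leqslant\max_{C_j\in T}F_i(\boldsymbol\alpha_j^\star)$, and the lemma follows from Eq.(2). $\square$

*Proof of Theorem 1.* For $a,b\in[0,1]$, we have $|a-b|=a+b-2\min(a,b)\leqslant a+b-2ab$. Summing over coordinates shows that the endpoints $C_u,C_v$ of a strong edge inside a group satisfy
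$$\|\boldsymbol\alpha_u^\star-\boldsymbol\alpha_v^\star\|_1\leqslant2-2w_{uv}\leqslant2(1-\tau).$$
Every $C_j\in G_k\setminus\mathcal B$ is joined to $C_i$ by at most $\eta$ such edges. Lemma 1 and the triangle inequality give
$$\mathrm{upp}_i(\hat h_{\boldsymbol\alpha_{G_k}})-\mathrm{upp}_i(\hat h_{\boldsymbol\alpha_i^\star})\leqslant2\mu\max_{C_j\in G_k\setminus\mathcal B}\|\boldsymbol\alpha_j^\star-\boldsymbol\alpha_i^\star\|_1\leqslant4\mu\,\eta(1-\tau).\qquad\square$$

## B Proof of Proposition 1

*Proof.* By Lemma 1, it suffices to show $\|\boldsymbol\alpha_i^\star-\boldsymbol\alpha_j^\star\|_1\leqslant4(1-\tau)$ for distinct good clients of one group. If $\tau\leqslant\frac12$, this holds because the simplex has diameter $2$.

Suppose $\tau>\frac12$. Client $C_i$ has an edge of weight at least $\tau$. This weight is a convex combination of the coordinates of $\boldsymbol\alpha_i^\star$, so $\alpha_{iq}^\star\geqslant\tau$ for some $q$. Consider a strong edge between $C_u$ and $C_v$ in the group with $a=\alpha_{uq}^\star\geqslant\tau$, and put $b=\alpha_{vq}^\star$. Then
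$$\tau\leqslant w_{uv}\leqslant ab+(1-a)(1-b)=\tfrac12+(2a-1)(b-\tfrac12).$$
Since $0<2a-1\leqslant1$, this forces $b\geqslant\tau$. Following a path from $C_i$ gives $\alpha_{jq}^\star\geqslant\tau$. Both $\boldsymbol\alpha_i^\star$ and $\boldsymbol\alpha_j^\star$ are therefore within $2(1-\tau)$ of the unit vector $\boldsymbol e_q$. $\square$

## C Proof of Proposition 2

*Proof.* For $k<K$, all vectors of $P_k$ lie within $2\hat d^\star$ of the vertex that created the group. For $k=K$, the good vectors lie within $\hat d^\star$ of one center. In both cases the good vectors have diameter at most $4d^\star$, and Lemma 1 applies. $\square$

We now show that the condition on $P_K$ cannot simply be dropped. Take a single instance, the two constant classifiers and the $0$–$1$ loss. Let six clients see label $1$ with probabilities $(p_1,\ldots,p_6)=(0,0,\xi,\xi,\frac12,1)$, so that $\Xi_{ij}=|p_i-p_j|$. Give each client $m$ examples, with $m$ fixed and so large that $\lambda/\sqrt m\leqslant\frac18$. Let $0<\xi<\lambda/(2\sqrt m)$.

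Eq.(3) below gives $\boldsymbol\alpha_5^\star=\boldsymbol e_5$, $\boldsymbol\alpha_6^\star=\boldsymbol e_6$ and
$$\boldsymbol\alpha_1^\star=\boldsymbol\alpha_2^\star\propto(\zeta,\zeta,\zeta-\xi,\zeta-\xi,0,0),\qquad\boldsymbol\alpha_3^\star=\boldsymbol\alpha_4^\star\propto(\zeta-\xi,\zeta-\xi,\zeta,\zeta,0,0),$$
where $\lambda/(2\sqrt m)\leqslant\zeta\leqslant\frac18$. Hence $r=\|\boldsymbol\alpha_1^\star-\boldsymbol\alpha_3^\star\|_1$ is positive and tends to $0$ with $\xi$.

Take $K=3$, $\gamma=\epsilon=0.1$ and $t=3$. The partition $\{C_1,\ldots,C_4\},\{C_5\},\{C_6\}$ costs $2r$, and every other partition costs at least $2$. For small $\xi$, stability therefore holds and $d^\star=r/9$.

ACLC links only $C_1$ with $C_2$ and $C_3$ with $C_4$, so it returns $P_3=\{C_5,C_6\}$. Both of these clients are good. However,
$$F_5\left(\tfrac12(\boldsymbol e_5+\boldsymbol e_6)\right)-F_5(\boldsymbol e_5)\geqslant\tfrac12-2\lambda/\sqrt m\geqslant\tfrac14,$$
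while $d^\star\to0$ as $\xi\to0$.

## D Proof of the risk bound and the formula for the weights

For completeness, we also derive Theorems 1 and 2 of Ding & Wang (2022). The first states that, for fixed $i$ and $\boldsymbol\alpha$, we have $\mathcal L_{\mathcal D_i}(\hat h_{\boldsymbol\alpha})\leqslant\mathrm{upp}_i(\hat h_{\boldsymbol\alpha})$ with probability at least $1-\delta$. We use the standard Vapnik–Chervonenkis symmetrization argument, under the usual measurability conventions.

*Proof.* Put $Z=\sup_h|\hat{\mathcal L}_{\boldsymbol\alpha}(h)-\mathbb E\hat{\mathcal L}_{\boldsymbol\alpha}(h)|$. Then $\hat{\mathcal L}_{\boldsymbol\alpha}$ is uniformly within $\langle\boldsymbol\Xi_i,\boldsymbol\alpha\rangle+Z$ of $\mathcal L_{\mathcal D_i}$, so the excess risk of its minimizer is at most twice this amount. With $s^2=\sum_q\alpha_q^2/m_q$, it suffices to show $\Pr[Z>\lambda s]\leqslant\delta$.

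List the examples as $z_1,\ldots,z_M$, and set $c_n=\alpha_q/m_q$ when $z_n$ belongs to $C_q$. Then $\sum_nc_n^2=s^2$. Let $z_n'$ be independent copies of the examples, let $\sigma_n$ be independent uniform signs, and write $l_h(z)$ for the loss of $h$ on $z$. For $\theta>0$,
$$\mathbb Ee^{\theta Z}\leqslant\mathbb E\sup_h\exp\Big(\theta\Big|\sum_n\sigma_nc_n\big(l_h(z_n)-l_h(z_n')\big)\Big|\Big)\leqslant4(2M)^de^{\theta^2\mu^2s^2/2}.$$
The first step uses Jensen's inequality and symmetry. For the second, condition on the $2M$ examples. By the Sauer–Shelah lemma, $\mathcal H$ labels them in at most $\sum_{k\leqslant d}\binom{2M}{k}\leqslant2(2M)^d$ ways. Sum over these labelings, using $e^{|x|}\leqslant e^x+e^{-x}$ and $\cosh x\leqslant e^{x^2/2}$.

Markov's inequality with $\theta=\lambda/(\mu^2s)$ now gives $\Pr[Z>\lambda s]\leqslant4(2M)^de^{-\lambda^2/(2\mu^2)}\leqslant\delta$. $\square$

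The second result describes the collaboration vectors. Write $[x]_+=\max(x,0)$, and let $\zeta$ solve $\sum_qm_q[\zeta-\Xi_{iq}]_+^2=\lambda^2$. There is exactly one solution, since the left side vanishes for $\zeta\leqslant0$ and then increases continuously and strictly to infinity. We have
$$\alpha_{iq}^\star=\frac{m_q[\zeta-\Xi_{iq}]_+}{\sum_jm_j[\zeta-\Xi_{ij}]_+}.\tag{3}$$
Ding & Wang derived this from KKT conditions, as Anava & Levy (2016) had done in the case of equal $m_q$.

*Proof.* For $\boldsymbol\alpha\in\Delta^N$, the Cauchy–Schwarz inequality gives
$$\zeta-\langle\boldsymbol\Xi_i,\boldsymbol\alpha\rangle\leqslant\sum_q\alpha_q[\zeta-\Xi_{iq}]_+\leqslant\lambda\sqrt{\sum_q\alpha_q^2/m_q}.$$
Thus $F_i(\boldsymbol\alpha)\geqslant2\zeta$. Both inequalities are equalities exactly for the vector in Eq.(3). $\square$
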